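# Message Size of Optimal Distributed Kalman Filters in a Network of State-Coupled Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When linear subsystems interact only through their measured outputs, a distributed Kalman filter sending one measurement per link and time step is asymptotically optimal. We prove a converse, for any fixed number of communication rounds per step. We consider identical observable subsystems, with invertible state matrix and positive definite noise covariances, on a graph containing a unique shortest path of length proportional to $N$. We add an arbitrary nonzero state coupling, with a gain for which local observers remain stable. The weights along the path are bounded away from zero and have a constant backward-to-forward ratio, finitely many ratios being excluded.

For all but finitely many gains, a filter with linear messages needs $\Omega(N)$ scalars per message to attain the best error allowed by the communication delays. For each $\varepsilon$, and for gains outside a set of arbitrarily small prescribed measure, coming within $\varepsilon$ of that error needs $\Omega(\min\{N,\log(1/\varepsilon)\})$ scalars. An arbitrary nonlinear filter then needs $\Omega(\min\{N,\log(1/\varepsilon)\}\log(1/\varepsilon))$ bits. These orders are attained on chains and rings with bounded feedback gains and measurement variances. The first bound also holds for almost every stable heterogeneous network on such a graph.

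## 1. Introduction

In formation control, power networks and attack detection, each subsystem of a large network has to estimate its own state from noisy local measurements and from what its neighbors tell it. For a single system, the Kalman filter compresses the whole measurement history into a vector of fixed size with no loss of accuracy. The corresponding goal for a network is a filter that loses no accuracy and whose messages have a size independent of the network.

Marelli et al. [2017] reached this goal for subsystems coupled only through *measured outputs*. Each node treats its neighbors' measurements as known inputs and runs one prediction/update step per sample. The resulting estimate converges to the centralized one. In many applications, however, a subsystem is driven by the *true states* of its neighbors. Distant measurements then matter, and they arrive late. The appropriate target becomes the conditional mean given all measurements that can reach the node in time. This paper asks whether messages of fixed size can attain that target.

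Earlier work mostly gives constructions. Consensus-based and partition-based filters were proposed by Olfati-Saber [2005], Khan and Moura [2008] and Farina and Carli [2018]. Conditions under which a prescribed local structure matches the centralized solution appear in Zhou [2015] and, for control, in McCurdy et al. [2026]. Optimal design with finite communication speed was studied on the infinite line by Voulgaris et al. [2003] and Raoufat and Djouadi [2018], where implementable controllers come from relaxation or truncation. On finite graphs it was solved by Lamperski and Doyle [2015], with a realization that grows with the largest delay. Zhou and Matias [2026] give local resources that suffice for near-optimal control, and Zhao et al. [2026] discuss the trade-offs made by existing observers.

The closest impossibility result that we know is due to Chiuso and Schenato [2011]. They show that, under random packet loss, a fusion center with limited bandwidth cannot match one with unlimited bandwidth. We are not aware of an earlier result showing that state coupling alone forces messages to grow, over perfectly reliable links.

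Our main result, Theorem 11, is such a bound. It concerns identical observable subsystems with invertible state matrix, coupling gains for which local observers are stable, and a graph with a unique shortest path of length proportional to $N$. The weights on this path satisfy a nondegeneracy condition. Outside a set of gains of measure $\delta$, coming within $\varepsilon$ of the target requires

$$
J-n\ \text{ scalars, or }\ \tfrac14(J-n)\log_2(1/\varepsilon)\ \text{ bits},\qquad J=\lfloor c_\delta\min\{N,\log(1/\varepsilon)\}\rfloor,
$$

in a single message, where $n$ is the subsystem order. The first bound is for linear messages and the second for arbitrary ones. Nodes may have unlimited memory, time-varying rules and knowledge of the whole model. On chains and rings with bounded feedback gains and measurement variances, relaying raw measurements attains both orders (Theorem 13). In that setting, no compression improves on relaying by more than a constant factor.

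The proof follows the measurements that reach a node at the last possible moment. All of them pass through one message. As the coupling tends to zero, their optimal weights, suitably rescaled, form a Hankel matrix. We compute the determinant of its generating function and show that it is a multivalued algebraic function. This bounds the singular values from below, and analyticity in the gain carries the bound to nonzero coupling.

Several tools are classical. Rank bounds on communication go back to Abelson [1980]. Products of roots like (11) are familiar in lattice path enumeration [Banderier and Flajolet, 2002]. Branch points of Riccati solutions appear in Bamieh et al. [2002]. Lemma 14 adapts an argument of Gonchar [1972].

Section 2 gives the model and Section 3 the class of filters. Section 4 describes the optimal distributed filter. The lower and upper bounds are proved in Section 5. Section 6 contains examples, and Section 7 concludes.

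## 2. System Description

Consider $V$ subsystems on a finite, connected, undirected graph with distance $d$. For $k\ge0$,

$$
x_{k+1}^{(i)}=\sum_{j:\,d(i,j)\le1}\left(A^{(i,j)}x_k^{(j)}+L^{(i,j)}y_k^{(j)}\right)+w_k^{(i)},\qquad y_k^{(i)}=C^{(i)}x_k^{(i)}+v_k^{(i)},
$$

with $x_k^{(i)}\in\mathbb R^n$ and $y_k^{(i)}\in\mathbb R^p$. The noises $w_k^{(i)}\sim\mathcal N(0,Q^{(i)})$ and $v_k^{(i)}\sim\mathcal N(0,R^{(i)})$, and the aggregated initial state $x_0\sim\mathcal N(0,P)$, are all mutually independent. We assume $Q^{(i)},R^{(i)}>0$, while $P\ge0$ is arbitrary. With bold letters for aggregated matrices,

$$
x_{k+1}=\mathbf Ax_k+\mathbf Ly_k+w_k,\qquad y_k=\mathbf Cx_k+v_k. \tag{1}
$$

The model of Marelli et al. [2017] is the case of block diagonal $\mathbf A$. We fix a number $\rho\ge1$ of communication rounds per time step.

**Definition 1.** An *$N$-path* is a path $\pi_{-\rho N},\dots,\pi_{\rho N}$ which is the only shortest path between its end points.

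The network is *homogeneous* if all subsystems share the same $C,Q,R$, and

$$
\mathbf A=I\otimes A+b\,W\otimes B.
$$

Here $B\in\mathbb R^{n\times n}$ is the coupling matrix and $b\ge0$ is the gain. The real weight matrix $W$ satisfies $\|W\|\le1$, and $W_{ij}=0$ when $d(i,j)>1$. The matrices $\mathbf L$ and $P$ need not be homogeneous. For these networks we use the following assumptions.

**(A1)** $A$ is invertible and $(A,C)$ is observable.

**(A2)** There are $K$, $b_0>0$, $\kappa\ge 1$ and $\theta\in(0,1)$ such that $\|(I\otimes(A-KC)+bW\otimes B)^k\|\le\kappa\theta^k$ for all $k\ge0$ and $b\in[0,b_0]$.

**(A3)** The graph has an $N$-path along which $W_{\pi_{l+1},\pi_l}=\gamma_l$ and $W_{\pi_l,\pi_{l+1}}=\lambda\gamma_l$, where $\lambda\in\mathbb R$ and $|\gamma_l|\ge\gamma>0$.

We call $A,B,C,Q,R,K,b_0,\kappa,\theta,\gamma,\lambda,\rho$ the *local data*. For homogeneous networks, constants implied by $O(\cdot)$ depend only on the local data, unless stated otherwise.

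**Remark 2.** Under (A1), assumption (A2) holds for some $b_0$ independent of the graph and of $W$. To see this, choose $K$ with $A-KC$ stable and use a quadratic Lyapunov norm. The matrix $A$ itself may be unstable. Long $N$-paths exist in large chains, rings and grids, in trees of large diameter, and in graphs of large finite girth. A symmetric $W$ with nonzero weights on the path satisfies (A3) with $\lambda=1$.

## 3. Distributed Filters

Between times $k$ and $k+1$ there are $\rho$ rounds. In each round, each node sends one message to each neighbor. The message is computed from the node's measurements up to time $k$ and the messages it received in earlier rounds. At time $k$, node $i$ outputs an estimate $\hat x_k^{(i)}$ from its measurements up to time $k$ and the messages received so far. For $\rho=1$, this is the timing used by Marelli et al. [2017]. All rules are arbitrary measurable maps, which may depend on the node, the time and the whole model.

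A filter is *linear of width $M$* if every message consists of at most $M$ linear functions of the measurements. It is a *$\beta$-bit filter* if every message takes at most $2^\beta$ values.

Define the cone $\mathcal C_i=\{(m,j):m\ge0,\ d(i,j)\le\rho m\}$, where $m$ is the age of a measurement. The estimate $\hat x_k^{(i)}$ can depend only on measurements in this cone. Hence the optimal distributed estimate is

$$
\bar x_k^{(i)}=\mathcal E\left(x_k^{(i)}\,\middle|\,y_{k-m}^{(j)}:(m,j)\in\mathcal C_i,\ m\le k\right).
$$

It is obtained when every node relays everything it knows.

**Definition 3.** A filter is *$\varepsilon$-optimal* if $\limsup_{k\to\infty}\max_i\mathcal E\|\hat x_k^{(i)}-\bar x_k^{(i)}\|^2\le\varepsilon$.

By orthogonality, $\mathcal E\|\hat x_k^{(i)}-\bar x_k^{(i)}\|^2$ is the excess mean square error over $\bar x_k^{(i)}$. A filter within $\varepsilon$ of the centralized Kalman filter is therefore $\varepsilon$-optimal, and our lower bounds apply to it as well.

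## 4. Optimal Distributed Filter

Let $\mathbf K$ be block diagonal with $\mathbf A_0=\mathbf A-\mathbf K\mathbf C$ stable. In the homogeneous case we take $\mathbf K=I\otimes K$. As in Marelli et al. [2017], we treat measurements as known inputs. Put

$$
\zeta_0=0,\qquad\zeta_{k+1}=\mathbf A_0\zeta_k+(\mathbf L+\mathbf K)y_k,\qquad\eta_k=y_k-\mathbf C\zeta_k. \tag{2}
$$

Conversely,

$$
\zeta_{k+1}=(\mathbf A+\mathbf L\mathbf C)\zeta_k+(\mathbf L+\mathbf K)\eta_k,\qquad y_k=\eta_k+\mathbf C\zeta_k. \tag{3}
$$

Both recursions move information by at most one hop per step. Thus $y$ and $\eta$ carry the same information on each cone, and this information determines $\zeta_k^{(i)}$. The difference $e_k=x_k-\zeta_k$ satisfies

$$
e_{k+1}=\mathbf A_0e_k+w_k-\mathbf Kv_k,\qquad\eta_k=\mathbf Ce_k+v_k, \tag{4}
$$

which does not involve $\mathbf L$.

Let $\eta_{i,k}$ stack the $\eta_{k-m}^{(j)}$ with $(m,j)\in\mathcal C_i$ and $m\le k$. Put $\Gamma_{i,k}=\operatorname{cov}(\eta_{i,k})$ and $S_{i,k}=\operatorname{cov}(e_k^{(i)},\eta_{i,k})$. Let $\Gamma_i$ and $S_i$ be the corresponding bounded operators on $\ell^2(\mathcal C_i;\mathbb R^p)$ for the stationary solution of (4). Finally, let $r>0$ be the smallest eigenvalue of $(\mathbf R^{-1}+\mathbf K^\top\mathbf Q^{-1}\mathbf K)^{-1}$.

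**Lemma 4.** *The following hold.*

1. *Every finite family of distinct $\eta_k^{(j)}$ has covariance at least $rI$, and $\Gamma_i\ge rI$.*
2. *After extension by zero, $\Gamma_{i,k}^{-1}\to\Gamma_i^{-1}$ strongly and $S_{i,k}\to S_i$ in norm.*
3. *We have $\bar x_k^{(i)}=\zeta_k^{(i)}+S_{i,k}\Gamma_{i,k}^{-1}\eta_{i,k}$, and*

$$
(R^{(i)})^{-1}\left(y_k^{(i)}-C^{(i)}\bar x_k^{(i)}\right)=\left(\Gamma_{i,k}^{-1}\eta_{i,k}\right)_{(0,i)}. \tag{5}
$$

*Proof.* Condition on $x_0$ and on all $w_t-\mathbf Kv_t$. This determines $e$. It leaves the $v_t$ independent, with covariance $(\mathbf R^{-1}+\mathbf K^\top\mathbf Q^{-1}\mathbf K)^{-1}$. The stationary case is the same, so item 1 follows.

Let $P_\infty$ be the stationary covariance of $e$. Then $\operatorname{cov}(\eta_t,\eta_{t'})$ differs from its stationary value by $\mathbf C\mathbf A_0^t(P-P_\infty)(\mathbf A_0^\top)^{t'}\mathbf C^\top$. Hence the operators $\Gamma_{i,k}\oplus rI$ are uniformly bounded, and each column converges in $\ell^2$ to that of $\Gamma_i$. They therefore converge strongly. Their inverses do too, by item 1. The same computation applies to $S_{i,k}$, which proves item 2.

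The first formula in item 3 is Gaussian conditioning. For (5), note that $y_k^{(i)}-C^{(i)}\bar x_k^{(i)}=\mathcal E(v_k^{(i)}\mid\eta_{i,k})$. The only component of $\eta_{i,k}$ correlated with $v_k^{(i)}$ is $\eta_k^{(i)}$, and their covariance is $R^{(i)}$. ∎

## 5. Optimality analysis

Section 5.1 bounds message sizes by the singular values of a matrix $\mathbf G$. Sections 5.2 and 5.3 study this matrix for weak coupling, and Section 5.4 proves the main result. The last two subsections treat generic networks and matching upper bounds. We write $s_1\ge s_2\ge\cdots$ for singular values, extended by zeros.

### 5.1. Messages and the cut matrix

This subsection applies to the general model (1), with $\mathbf K$ as in Section 4. Let $G^{(i)}_{m,j}$ be the block of $\Gamma_i^{-1}$ in row $(0,i)$ and column $(m,j)$. Given an $N$-path, define the *cut matrix* $\mathbf G$ by its blocks

$$
\mathbf G_{a,a'}=G^{(\pi_{\rho a})}_{a+a',\,\pi_{-\rho a'}},\qquad0\le a<N,\quad1\le a'\le N.
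$$

It depends on neither $\mathbf L$ nor $P$.

**Lemma 5.** *Let $\vartheta=\|\mathbf R^{-1}\mathbf C\|^2/r$. An $\varepsilon$-optimal linear filter of width $M$ satisfies*

$$
\vartheta N\varepsilon\ge s_{M+n+1}(\mathbf G)^2. \tag{6}
$$

*An $\varepsilon$-optimal $\beta$-bit filter satisfies, for every integer $J>n$,*

$$
\vartheta N\varepsilon\ge s_J(\mathbf G)^2\,2^{-2\beta/(J-n)}. \tag{7}
$$

*Proof.* Fix $k>N$. Call the node–time pairs $(\pi_{\rho a},k+a)$, $-N\le a<N$, *ray points*. Those with $a<0$ are *sources* and the others are *targets*. Let $Z$ stack the values of $\eta$ at the sources. Let $Y$ collect all other values of $\eta$ up to time $k+N$. Put $\zeta^*=\zeta_k^{(\pi_0)}$, and let $\mu$ be the message from $\pi_{-1}$ to $\pi_0$ in the last round before time $k$.

Step 1) We show that the measurement and the estimate at each target are functions of $(Y,\zeta^*,\mu)$.

Let $(j,t)$ lie in the cone of the target $(\pi_{\rho a},k+a)$. Suppose that $y_t^{(j)}$ or $\zeta_t^{(j)}$, expressed by (3), involves $\eta$ at the source $(\pi_{-\rho a'},k-a')$. Then

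$$
d(\pi_{-\rho a'},j)\le\rho(t-k+a'),\qquad d(j,\pi_{\rho a})\le\rho(k+a-t).
$$

The right sides add up to $d(\pi_{-\rho a'},\pi_{\rho a})$, so both inequalities are equalities. Subpaths of an $N$-path are unique shortest paths. Hence $(j,t)$ is a ray point.

It follows that all measurements in the cone, other than those at ray points, are functions of $Y$. So is every $\zeta_k^{(j)}$ with $j\ne\pi_0$ and $(j,k)$ in the cone. Running (3) from time $k$ then shows that the measurements at the targets are functions of $(Y,\zeta^*)$.

It remains to consider the measurements at the sources. There are exactly $\rho(a+a')$ rounds available to cover the distance $\rho(a+a')$ from a source to a target. Any chain of messages joining them must therefore advance along the path in every round, and so contains $\mu$. Thus the estimate depends on these measurements only through $\mu$.

Step 2) Stack (5) over the targets. The result is $\mathbf G_kZ$ plus a linear function of $Y$, where $\mathbf G_k\to\mathbf G$ by Lemma 4. Replace $\bar x$ by $\hat x$ and use Step 1. This gives a function $\phi$ such that

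$$
\mathcal E\|\mathbf G_kZ-\phi(Y,\zeta^*,\mu)\|^2\le r\vartheta N(\varepsilon+o(1)). \tag{8}
$$

Step 3) By Lemma 4 and a Schur complement, $\operatorname{cov}(Z\mid Y)\ge rI$. Hence $\operatorname{cov}(\mathbf G_kZ\mid Y)\ge r\mathbf G_k\mathbf G_k^\top$. Conditioning on $q$ further jointly Gaussian scalars subtracts a matrix of rank at most $q$.

For a linear filter, $(\zeta^*,\mu)$ consists of at most $n+M$ such scalars. The left side of (8) is then at least $r\,s_{M+n+1}(\mathbf G_k)^2$. Letting $k\to\infty$ gives (6).

For a $\beta$-bit filter, $\operatorname{cov}(\mathbf G_kZ\mid Y,\zeta^*)$ has at least $J-n$ eigenvalues not smaller than $r\,s_J(\mathbf G_k)^2$. We may assume that this number is positive. Project $\mathbf G_kZ$ onto $J-n$ corresponding orthonormal eigenvectors. Revealing $\mu$ lowers the conditional differential entropy of the projection by at most $\beta$ bits. The Gaussian distribution maximizes entropy for a given second moment. Hence the left side of (8) is at least

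$$
(J-n)\,r\,s_J(\mathbf G_k)^2\,2^{-2\beta/(J-n)}.
$$

Letting $k\to\infty$ gives (7). ∎

### 5.2. The cut matrix for weak coupling

In Sections 5.2–5.4 the network is homogeneous and satisfies (A1)–(A3). Let $z$ denote the unit delay, and define

$$
X_0(z,\sigma)=I-z(A-KC+\sigma B),\qquad\Psi(z,\sigma)=\begin{bmatrix}zCX_0^{-1}&I-zCX_0^{-1}K\end{bmatrix},
$$

$$
\Phi(z,\sigma,\sigma')=\Psi(z,\sigma)\operatorname{diag}(Q,R)\Psi(1/z,\sigma')^\top=\sum_{\alpha,\alpha'\ge0}\sigma^\alpha\sigma'^{\alpha'}\Phi_{\alpha\alpha'}(z).
$$

By (4), for small $b$, the stationary covariance of $\eta_{k-m}^{(i)}$ and $\eta_{k-m'}^{(j)}$ is the coefficient of $z^{m'-m}$ in

$$
\sum_{\alpha,\alpha'}b^{\alpha+\alpha'}\left(W^\alpha(W^\top)^{\alpha'}\right)_{ij}\Phi_{\alpha\alpha'}(z). \tag{9}
$$

Put $\Phi_\lambda(z,\sigma)=\Phi(z,\sigma,\lambda\sigma)$.

For small $\varsigma>0$, let $\mathcal A$ be the Banach algebra of series $f=\sum_{m\in\mathbb Z,\,l\ge0}f_{m,l}z^m\sigma^l$, with norm $\sum\|f_{m,l}\|\varsigma^l$. We use the same notation for scalar and matrix coefficients. It is the direct sum of the subalgebras $\mathcal A_+$, supported on $l\le\rho m$, and $\mathcal A_-$, supported on $l>\rho m$. Let $\Pi_+$ be the projection onto $\mathcal A_+$, and put

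$$
\langle f\rangle(u)=\sum_{m\ge0}f_{m,\rho m}u^m.
$$

The map $\langle\cdot\rangle$ is multiplicative on $\mathcal A_+$ and vanishes on $\mathcal A_-$. For small $u\ne0$, its value is the mean of $f(u\sigma^{-\rho},\sigma)$ over the circle $|\sigma|^\rho=|u|$.

**Lemma 6.** *For small $\varsigma$ there is $g\in\mathcal A_+$, depending only on the local data, such that*

$$
\Pi_+(g\Phi_\lambda)=I,\qquad\det g\in\exp\mathcal A_+,\qquad\det(g\Phi_\lambda)\in\exp\mathcal A_-.
$$

*Let $\hat g(u)=\langle g\rangle(u)=\sum_m\hat g_mu^m$. Then $\mathbf G$ is analytic in $b$ near zero, and*

$$
\mathbf G_{a,a'}(b)=b^{\rho(a+a')}\Big(\prod_{l=-\rho a'}^{\rho a-1}\gamma_l\Big)\left(\hat g_{a+a'}+o(1)\right)\qquad(b\to0). \tag{10}
$$

*Proof.* Step 1) The rational matrix $\Phi_{00}$ is at least $rI$ on the unit circle. By spectral factorization [Anderson and Moore, 1979, Ch. 9], $\Phi_{00}(z)=\Theta(z)\Theta(1/z)^\top$, where $\Theta$ and $\Theta^{-1}$ are rational with no poles in $|z|\le1$.

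The series $\Phi'=\Theta(z)^{-1}\Phi_\lambda\Theta(1/z)^{-\top}$ is arbitrarily close to $I$ when $\varsigma$ is small. Hence the equation $g'=I-\Pi_+(g'(\Phi'-I))$ has a solution $g'\in\mathcal A_+$ close to $I$. Moreover, $g'\Phi'$ lies in $I+\mathcal A_-$ and is close to $I$. Take $g=\Theta(0)^{-\top}g'\Theta(z)^{-1}$. Then

$$
g\Phi_\lambda=\Theta(0)^{-\top}g'\Phi'\,\Theta(1/z)^\top\in I+\mathcal A_-.
$$

The claims about determinants follow from the series for the logarithm near $1$ and the holomorphic logarithm of $\det\Theta$.

Step 2) Let $i=\pi_{\rho a}$. Expand $\Gamma_i$, and the row $(0,i)$ of its inverse, as $\sum_lb^l\Gamma^{[l]}$ and $\sum_lb^lG^{[l]}$. By (9), $\Gamma^{[l]}$ connects only nodes at distance at most $l$. The operator $\Gamma^{[0]}$ is invertible and acts on each node separately. By induction, $G^{[l]}$ is supported on nodes within distance $l$ of $i$.

Put $j_l=\pi_{\rho a-l}$. Consider the equations defining the inverse, at order $b^l$ and in the columns of node $j_l$. They involve $G^{[l']}$ only at nodes $j$ with $d(i,j)\le l'$ and $d(j,j_l)\le l-l'$. This forces $j=j_{l'}$. Also, for $\alpha+\alpha'=l-l'$, the entry $(W^\alpha(W^\top)^{\alpha'})_{j_{l'},j_l}$ equals $\lambda^{\alpha'}$ times the product of the forward weights between these nodes.

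Divide $G^{[l]}_{m,j_l}$ by the product of the forward weights between $j_l$ and $i$. The resulting sequences, indexed by $m\ge l/\rho$, satisfy the coefficient equations of $\Pi_+(g\Phi_\lambda)=I$. This system is triangular in $l$. Its diagonal blocks are Toeplitz operators bounded below by $rI$, so it has only one solution in $\ell^2$ at each order. The sequences therefore equal $(g_{m,l})_m$. Taking $m=a+a'$ and $l=\rho m$ gives (10). ∎

### 5.3. Branching of $\det\hat g$

Let $U=C^\top R^{-1}C$, and define

$$
F(z,\sigma,\sigma')=\det\begin{bmatrix}I-z(A+\sigma B)&-Q\\U&I-z^{-1}(A+\sigma'B)^\top\end{bmatrix},\qquad F_\lambda(z,\sigma)=F(z,\sigma,\lambda\sigma).
$$

The coefficients of $z^n$ and $z^{-n}$ in $F$ are $(-1)^n\det(A+\sigma B)$ and $(-1)^n\det(A+\sigma'B)$.

For $|z|=1$ and $\sigma'=\bar\sigma$, the diagonal blocks are $X=I-z(A+\sigma B)$ and $X^*$. A Schur complement shows that $F\ge0$ in this case. A null vector $(x,\xi)$ satisfies $x^*Ux+\xi^*Q\xi=0$, so $\xi=0$, $Cx=0$ and $Xx=0$. Thus $F(z,\sigma,\bar\sigma)>0$ on the unit circle, unless $(A+\sigma B,C)$ has an unobservable eigenvalue on that circle.

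By (A1), for small $\sigma,\sigma'$, the polynomial $z^nF$ therefore has $2n$ nonzero roots $z_j$, with $n$ on each side of the circle. Put

$$
\chi(z,\sigma,\sigma')=\prod_{|z_j|>1}(1-z/z_j).
$$

Its coefficients are holomorphic near $\sigma=\sigma'=0$.

**Definition 7.** A number $\lambda\in\mathbb C$ is *split* if the coefficients of $\chi(z,\sigma,\lambda\sigma)$ are rational functions of $\sigma$. The set of split numbers is denoted by $\Lambda$. It depends only on $A,B,C,Q,R$.

**Lemma 8.** *If $\lambda\notin\Lambda$, then $\det\hat g$ is algebraic, and its analytic continuation along some closed path is a different function.*

*Proof.* Step 1) We compute $\det\hat g$. With $X=I-z(A+\sigma B)$, we have

$$
\Psi=(I-zCX_0^{-1}K)\begin{bmatrix}zCX^{-1}&I\end{bmatrix}.
$$

The first factor has determinant $\det X/D_0$, where $D_0=\det X_0$. A Schur complement then gives

$$
\det\Phi_\lambda=\frac{\det R\;F_\lambda(z,\sigma)}{D_0(z,\sigma)\,D_0(1/z,\lambda\sigma)}.
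$$

Since $A-KC$ is stable, for small $\varsigma$ we have $D_0(z,\sigma)\in\exp\mathcal A_+$ and $D_0(1/z,\lambda\sigma)\in\exp\mathcal A_-$. By Lemma 6, $F_\lambda=\exp(f_++f_-)$, where $f_\pm\in\mathcal A_\pm$ and $\exp f_+=D_0/(\det R\det g)$.

Thus, for small $u\ne0$, the function $F_\lambda(u\sigma^{-\rho},\sigma)$ has no zeros and winding number zero on $|\sigma|^\rho=|u|$. It is a Laurent polynomial in $\sigma$. Let $t(u)$ be its leading coefficient and $\sigma_j(u)$ its nonzero roots, counted with multiplicity. Call a root *outer* or *inner* according to its side of this circle. Averaging the logarithm over the circle gives

$$
\frac{\langle D_0\rangle(u)}{\det R\,\det\hat g(u)}=\exp\langle f_+\rangle(u)=t(u)\prod_{\text{outer}}(-\sigma_j(u)). \tag{11}
$$

Here $\langle D_0\rangle$ is a polynomial with constant term $1$, and $t$ is a Laurent polynomial. Hence $\det\hat g$ is algebraic.

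Step 2) Some irreducible factor $F_*$ of $z^nF_\lambda$ vanishes, at $\sigma=0$, at points on both sides of $|z|=1$. Otherwise, let $F_{\rm out}$ be the product, with multiplicities, of the factors having a zero outside. For small $\sigma$, its roots would be exactly the $z_j$ with $|z_j|>1$. This would give $\chi=F_{\rm out}(z,\sigma)/F_{\rm out}(0,\sigma)$, and $\lambda$ would be split.

Take a local branch of $F_*=0$ through either of these points. On it, $u=z\sigma^\rho$ is nonconstant and vanishes at that point, so it takes every small value. Since $|\sigma|^\rho/|u|=1/|z|$, the Laurent polynomial $F_*(u\sigma^{-\rho},\sigma)$ has both inner and outer roots.

Step 3) The substitution $z=u\sigma^{-\rho}$ is an isomorphism of Laurent polynomial rings. Hence $F_*$ remains irreducible, and it is irreducible over $\mathbb C(u)$ by Gauss's lemma. Analytic continuation in $u$ therefore permutes its roots transitively.

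Choose a closed path that avoids the finitely many singular values of $u$ and carries an outer root to an inner one. It turns the product in (11) into a product of equally many roots, at least one of them inner. The new product has strictly smaller modulus, so it is a different function. ∎

It remains to show that $\Lambda$ is small. Call a complex number $\omega$ with $|\omega|=1$ *regular* if, for every real $\tau$, the pair $(A+\tau\omega B,C)$ has no unobservable eigenvalue on the unit circle.

**Lemma 9.** *Let $B\ne0$. There is $c_0>0$ with the following property. If $\omega$ is regular and $\bar\omega^2\in\Lambda$, then $\det(A+\tau\omega B)$ is a nonconstant polynomial in $\tau$, and its modulus is at least $c_0$ for all real $\tau$.*

*Proof.* Put $f(z,\tau)=F(z,\omega\tau,\bar\omega\tau)$, $X=I-z(A+\tau\omega B)$ and $\Delta(\tau)=\det(A+\tau\omega B)$.

Step 1) For real $\tau$ and $|z|=1$, a Schur complement and the inequality $\det(I+T)\ge1+\operatorname{tr}T$, valid for $T\ge0$, give

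$$
f(z,\tau)\ge|\det X|^2+\|R^{-1/2}C\operatorname{adj}(X)\,Q^{1/2}\|_F^2. \tag{12}
$$

Let $\mathfrak m(\tau)$ be the geometric mean of $f(\cdot,\tau)$ on the unit circle. As a polynomial in $z$, $\det X$ has constant coefficient $1$, and its coefficient of $z^n$ is $(-1)^n\Delta$. Jensen's formula therefore gives

$$
\mathfrak m(\tau)\ge\max\{1,|\Delta(\tau)|^2\}. \tag{13}
$$

Step 2) Since $\bar\omega^2$ is split, we can write $\chi(z,\omega\tau,\bar\omega\tau)=q(z,\tau)/q_0(\tau)$. Here $q=\sum_{j=0}^nq_j(\tau)z^j$, and the polynomials $q_j$ have no common factor.

For small real $\tau$, the roots of $f$ are symmetric under $z\mapsto1/\bar z$. Hence

$$
f(z,\tau)=\psi(\tau)\,q(z,\tau)\,\bar q(1/z,\tau),
$$

where the bar conjugates coefficients and $\psi$ is rational. This identity extends to all $\tau$, and $\psi$ is a polynomial by Gauss's lemma. Comparing the coefficients of $z^n$,

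$$
\psi\,q_n\,\bar q_0=(-1)^n\Delta. \tag{14}
$$

Step 3) By regularity, $q(\cdot,\tau)$ has no zero on the unit circle for any real $\tau$. It has none in the disc at $\tau=0$, so by continuity it has none there for any real $\tau$. Consequently, on the real line,

$$
|q_j|\le\binom nj|q_0|,\qquad\mathfrak m=\psi|q_0|^2.
$$

Let $\tau\to\infty$ in (13) and use (14). We obtain

$$
\deg\psi+2\deg q_0\ge2(\deg\psi+\deg q_n+\deg q_0).
$$

Thus $\psi$ and $q_n$ are constant, and so is $\mathfrak m/|\Delta|^2$. Since $\mathfrak m\ge1$, it follows that $|\Delta|^2\ge(\det A)^2/\mathfrak m(0)$. This bound does not depend on $\omega$.

Step 4) Suppose that $\Delta$ is constant. Then $q_0$ is constant, so every $q_j$ is bounded on $\mathbb R$, and hence constant. Thus $f$ does not depend on $\tau$.

By (12), $\det X$ and $C\operatorname{adj}X$ are bounded polynomials in $\tau$. So $CX^{-1}$ does not depend on $\tau$ either. Differentiating at $\tau=0$ gives $C(I-zA)^{-1}B=0$. Observability then gives $B=0$, a contradiction. ∎

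**Proposition 10.** *Let (A1) hold and $B\ne0$. Then $\Lambda$ is finite. Moreover, $1\notin\Lambda$ if $\omega=1$ is regular and $A^{-1}B$ is nilpotent or has a nonzero real eigenvalue.*

*Proof.* In the last case, $\det(A+\tau B)$ is constant or has a real root. Lemma 9 then gives $1\notin\Lambda$.

In general, $(A+\sigma B,C)$ is unobservable for only finitely many complex $\sigma$, all nonzero. So all but finitely many $\omega$ are regular. If $\det(A+\sigma B)$ is constant, take any regular $\omega$. If it has a root $\sigma_0$, take a regular $\omega$ close enough to $\sigma_0/|\sigma_0|$. In both cases Lemma 9 gives $\bar\omega^2\notin\Lambda$. Hence $\Lambda\ne\mathbb C$.

It now suffices to show that $\Lambda$ is an algebraic set. If $\lambda$ is split, Gauss's lemma shows that the primitive numerator of $\chi$ divides $z^nF_\lambda$. So each coefficient of $\chi(z,\sigma,\lambda\sigma)$ is a ratio of polynomials in $\sigma$ of degree at most $2n$.

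For general $\lambda$, write such a coefficient as $\sum_k\varphi_k(\lambda)\sigma^k$. The $\varphi_k$ are polynomials. The series is a ratio of the stated kind exactly when the matrix $(\varphi_{k-j}(\lambda))_{k>2n,\ 0\le j\le2n}$ has rank at most $2n$. These are polynomial conditions on $\lambda$. ∎

### 5.4. Lower bounds on the message size

We can now prove the main result.

**Theorem 11.** *Consider a homogeneous network satisfying (A1)–(A3), with $B\ne0$ and $\lambda$ outside the finite set $\Lambda$.*

1. *For all but finitely many $b\in[0,b_0]$, every $0$-optimal linear filter has width $M\ge\lfloor cN\rfloor-n$.*
2. *Let $\delta>0$, $\varepsilon\in(0,1)$ and $J=\lfloor c_\delta\min\{N,\log(1/\varepsilon)\}\rfloor$. For all $b\in[0,b_0]$ outside a set of measure at most $\delta$, every $\varepsilon$-optimal linear filter of width $M$, and every $\varepsilon$-optimal $\beta$-bit filter, satisfy respectively*

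$$
M\ge J-n,\qquad\beta\ge\tfrac14(J-n)\log_2(1/\varepsilon).
$$

*The constant $c>0$ depends only on the local data, and $c_\delta>0$ only on the local data and $\delta$. The exceptional sets may also depend on the graph, $W$, $N$ and, in item 2, $\varepsilon$. They do not depend on $\mathbf L$, $P$ or the filter.*

*Proof.* Step 1) We extend $\mathbf G$ to complex gains. By (A2), $\|(I-z\mathbf A_0)^{-1}\|\le\kappa/(1-\theta)$ for $|z|\le1$ and $b\in[0,b_0]$. By a Neumann series, $\Gamma_i(b)$ is therefore holomorphic and uniformly bounded on a complex neighborhood of this interval. In this extension, the symbol of $\Gamma_i$ is formed with transposes and no conjugation.

On the interval we have $\Gamma_i\ge rI$. Cauchy's estimates then give a smaller neighborhood $\Omega=\{b:\operatorname{dist}(b,[0,b_0])<r_1\}$ on whose closure $\|\Gamma_i(b)^{-1}\|\le2/r$. The number $r_1$ depends only on the local data. In particular, each row of $\mathbf G(b)$ has norm at most $2/r$ there.

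Step 2) We select a minor. Let $H_{N'}=(\hat g_{a+a'})_{0\le a<N',\,1\le a'\le N'}$. By Lemmas 8 and 14, there is an integer $\nu$, depending only on the local data, such that $s_{2J}(H_{2\nu J})\ge e^{-O(J)}$ for all $J\ge1$.

By the Cauchy–Binet formula, the squared minors of order $2J$ add up to at least $\prod_{j\le2J}s_j(H_{2\nu J})^2$. There are $e^{O(J)}$ of them. So one has modulus at least $e^{-O(J^2)}$.

Suppose that $2\nu J\le N$. Let $\mathbf G'$ be the cut matrix of the central $2\nu J$-path, which is a submatrix of $\mathbf G$. Let $\Delta_J(b)$ be its minor with the selected rows and columns. The scalar factor in (10) is a row factor times a column factor. Hence

$$
\Delta_J(b)=b^{D}\tilde\Delta_J(b),\qquad D=O(J^2),\qquad|\tilde\Delta_J(0)|\ge e^{-O(J^2)},
$$

with $\tilde\Delta_J$ holomorphic. By Hadamard's inequality, $|\Delta_J|\le(2/r)^{2J}$ on the closure of $\Omega$. The maximum principle then gives $|\tilde\Delta_J|\le e^{O(J^2)}$ on $\Omega$.

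Step 3) For item 1, take $c=1/(2\nu)$ and $J=\lfloor cN\rfloor$. We may assume $J\ge1$. The function $\Delta_J$ has finitely many zeros in $[0,b_0]$. At all other gains, $\operatorname{rank}\mathbf G\ge2J$. Then (6) with $\varepsilon=0$ gives $M+n\ge2J$.

Step 4) Apply Lemma 15 to $\tilde\Delta_J$ divided by its upper bound, and use Markov's inequality. After also removing the interval $[0,\delta/2]$, we get $|\Delta_J(b)|\ge e^{-O_\delta(J^2)}$ outside a set of measure $\delta$.

The selected submatrix has norm at most $(2/r)\sqrt{2J}$. Therefore

$$
|\Delta_J|\le\left((2/r)\sqrt{2J}\right)^Js_J(\mathbf G')^J.
$$

It follows that, for some $c'_\delta>0$ and all gains outside that set,

$$
\frac{s_J(\mathbf G')^2}{2\nu J\vartheta}\ge e^{-c'_\delta J}.
$$

Take $c_\delta=\min\{1/(2\nu),1/(2c'_\delta)\}$, and let $J$ be as in the statement. We may assume $J>n$. Then $2\nu J\le N$ and $e^{-c'_\delta J}\ge\sqrt\varepsilon$. Apply Lemma 5 to the central $2\nu J$-path. If $M+n+1\le J$, then (6) gives $\varepsilon\ge\sqrt\varepsilon$, which is false. Likewise, (7) gives $\varepsilon\ge\sqrt\varepsilon\,2^{-2\beta/(J-n)}$, which is the bound on $\beta$. ∎

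### 5.5. The case of generic networks

For exact optimality, the restrictions on the weights can be replaced by genericity. The same is true of homogeneity.

**Corollary 12.** *Suppose that the graph has an $N$-path. In each of the following cases, every $0$-optimal linear filter has width at least $\lfloor cN\rfloor-n$, with $c>0$ independent of the graph.*

1. *The network is homogeneous, (A1) holds and $B\ne0$. The gain $b>0$ is below a threshold independent of the graph, and $W$ lies outside a Lebesgue null set of weight matrices with $\|W\|<1$.*
2. *The network has the general form (1), $\mathbf A$ is stable, and $(\mathbf A,\mathbf C,\mathbf Q,\mathbf R)$ lies outside a Lebesgue null set of such parameters. Here $c$ depends only on $n,p,\rho$.*

*Proof.* In case 1, choose $K$ and the threshold as in Remark 2. In case 2, take $\mathbf K=0$. Both parameter sets are open and connected; in case 2, note that $t\mathbf A$ is stable for $0\le t\le1$. The entries of $\mathbf G$ are real analytic on these sets. So a minor that is nonzero at one point is nonzero almost everywhere.

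Step 3 above provides such a point. Take $W$ supported on the path, with equal small forward weights and a real ratio $\lambda\notin\Lambda$, and scale it down to avoid the exceptional gains. In case 2, also fix a stable $A$ and a matrix $C$ satisfying (A1), and take $B$, $Q$ and $R$ to be identity matrices. The claim now follows from (6). ∎

### 5.6. The case of chains and rings

We next show that the orders in Theorem 11 can be attained. The linear statement for $B=0$ below is the steady-state form of the result of Marelli et al. [2017], included for comparison.

**Theorem 13.** *Consider a homogeneous network on a chain or ring with $V$ nodes, satisfying (A1) and (A2). Suppose that $\|\mathbf L\|\le\ell$ and $\mathcal E\|y_k^{(i)}\|^2\le\ell$ for all $i,k$. For $\varepsilon\in(0,1/2)$, there are $\varepsilon$-optimal linear and $\beta$-bit filters with, respectively,*

$$
M=O\left(\min\{V,\log(1/\varepsilon)\}\right),\qquad\beta=O\left(\min\{V,\log(1/\varepsilon)\}\log(1/\varepsilon)\right).
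$$

*The constants may also depend on $\ell$. If $B=0$, width $p$ suffices for $0$-optimality, and $O(\log(1/\varepsilon))$ bits suffice for $\varepsilon$-optimality.*

*Proof.* Step 1) Let $h=S_i\Gamma_i^{-1}$. By Lemma 4, replacing $S_{i,k}\Gamma_{i,k}^{-1}$ by the part of $h$ with $m\le k$ changes $\bar x_k^{(i)}$ by a term tending to zero in mean square.

We bound $h$ by the weighting argument of Combes and Thomas [1973]. The block of $\Gamma_i$ between ages $m$ and $m'$ has norm $O(\theta^{|m-m'|})$. The block of $S_i$ at age $m$ has norm $O(\theta^m)$. Let $E$ be multiplication by $e^{\alpha\min\{m,m_0\}}$. For small $\alpha>0$, and uniformly in $m_0$,

$$
\|E^{-1}\Gamma_iE-\Gamma_i\|\le r/2,\qquad\|S_iE\|=O(1).
$$

So $hE=(S_iE)(E^{-1}\Gamma_iE)^{-1}$ is uniformly bounded. Hence the block of $h$ at age $m$ is $O(e^{-\alpha m})$.

Step 2) Substitute (2). Up to a term tending to zero in mean square,

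$$
\bar x_k^{(i)}=\sum_{(m,j)\in\mathcal C_i,\ m\le k}h'_{m,j}\,y_{k-m}^{(j)},\qquad\|h'_{m,j}\|=O(e^{-\alpha'm}),
$$

for some $\alpha'>0$. There are at most $2\rho m+1$ terms of age $m$. By Minkowski's inequality, dropping all ages above a suitable $T=O(\log(1/\varepsilon))$ causes a mean square error of at most $\varepsilon/4$.

Relay each measurement in both directions for at most $\min\{\rho T,V\}$ hops. A message then contains at most one measurement of each age, and at most $\min\{T,V\}$ in total. This gives the bound on $M$.

The sum of the $\|h'_{m,j}\|$ is $O(1)$, and the measurements are Gaussian with bounded variance. So quantizing each of them once, with $O(\log(1/\varepsilon))$ bits, causes a further error of mean square at most $\varepsilon/4$. The two errors together have mean square at most $\varepsilon$. This gives the bound on $\beta$.

Step 3) If $B=0$, take $K$ to be the steady-state Kalman predictor gain. The stationary $e_k^{(i)}$ and $\eta_k^{(i)}$ are then independent of all earlier $\eta$. So $h$ is supported at $(0,i)$. By (2), $\zeta^{(i)}$ requires only the measurements of node $i$ and its neighbors. No relaying is needed, and both claims follow. ∎

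## 6. Examples

*First-order subsystems.* Let $n=p=1$, $A\ne0$ and $B=C=1$. Proposition 10 gives $1\notin\Lambda$, so Theorem 11 covers symmetric weights, including discretized diffusion. For $\rho=\lambda=1$, formula (11) becomes

$$
\hat g(u)=\frac{(1-u)\,\sigma(u)}{RAu},
$$

where $\sigma(u)$ is the inner root of

$$
\left(1-u-\frac{Au}{\sigma}\right)\left(1-\frac{\sigma(A+\sigma)}{u}\right)+\frac QR=0.
$$

*True and measured outputs.* Take single-output subsystems of any order satisfying (A1), a symmetric $W$ satisfying (A3), and a nonzero $B_0\in\mathbb R^n$. Compare the couplings

$$
b\sum_jW_{ij}B_0\,y_k^{(j)}\qquad\text{and}\qquad b\sum_jW_{ij}B_0\,Cx_k^{(j)}.
$$

For masses with position sensors, these describe a feedback law and physical springs, respectively. Both give the same matrix $\mathbf A+\mathbf L\mathbf C$. In the first case, one scalar per message is asymptotically optimal [Marelli et al., 2017].

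In the second case, $B=B_0C$. Output injection preserves observability, so $\omega=1$ is regular. The matrix $A^{-1}B$ has rank one, so it is nilpotent or has a nonzero real eigenvalue. Hence $1\notin\Lambda$. For all but finitely many gains in the range (A2), the required width is at least $\lfloor cN\rfloor-n$.

*Singular state matrices.* Invertibility of $A$ cannot simply be dropped. Let $n=p=2$, $A=0$, $\mathbf L=0$, $C=Q=R=I$ and

$$
B=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
$$

For $k\ge2$, consider $x_k^{(i)}$, $y_k^{(i)}$, and the first components of $y_{k-1}^{(j)}$ with $d(i,j)\le1$. These variables are jointly independent of the other measurement components in the cone. So width one suffices, although $B\ne0$.

## 7. Conclusion

We asked whether the fixed message size available under measurement coupling survives a coupling between states. For identical observable subsystems with invertible state matrix, on graphs with long unique shortest paths, it does not. For every nonzero coupling matrix and almost every sufficiently weak choice of weights, exact optimality needs linear messages whose size grows in proportion to the path length.

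On chains and rings satisfying the assumptions of Theorems 11 and 13, and outside the exceptional gains, the order of the message size is determined. On long networks it is $\log(1/\varepsilon)$ scalars or $\log^2(1/\varepsilon)$ bits. We have not shown that the exceptional positive gains can be removed, and we have no matching upper bound for general graphs.

## Appendix A. Some lemmas

**Lemma 14.** *Let $\hat g(u)=\sum_m\hat g_mu^m$ be a $p\times p$ matrix function, holomorphic in a disc about $0$. Suppose that analytic continuation of $\det\hat g$ along some closed path, based in this disc, gives a different function. Let $H_N=(\hat g_{a+a'})_{0\le a<N,\,1\le a'\le N}$. Then there are an integer $\nu\ge1$ and $c>0$ such that $s_J(H_{\nu J})\ge c^J$ for all $J\ge1$.*

*Proof.* Constants in this proof depend only on $\hat g$.

Step 1) Replacing $u$ by $tu$, with $0<t\le1$, multiplies $H_N$ on both sides by contractions. We may therefore assume that $\|\hat g_m\|=O(2^{-m})$. Let $H$ be the infinite Hankel matrix, and put $s=s_J(H)$.

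Each of the $p^2$ entries of $\hat g$ defines a scalar Hankel submatrix of $H$. Each such submatrix has norm at most $s$ on a subspace of codimension at most $J-1$. With $D=p^2J$, there is thus a unit vector $(q_1,\dots,q_D,0,\dots)$ in all these subspaces.

Put $q(u)=\sum_jq_ju^{D-j}$. For $a\ge0$, the coefficient of $u^{D+a}$ in $q\hat g$ is $\sum_jq_j\hat g_{a+j}$. Let $T$ be the part of $q\hat g$ of degree below $D$. Its coefficients are $O(1)$, and $q\hat g-T=O(s)$ on $|u|\le1/2$. Hence, on that disc,

$$
E:=q^p\det\hat g-\det T=O(s).
$$

Step 2) Continue $E$ from $0$ to the base point of the closed path, and then around the path. On a fixed finite chain of discs covering this route, $|E|\le e^{O(J)}$.

Apply the three-circles theorem along the chain. It gives $\alpha>0$, independent of $J$, such that both branches of $E$ are bounded by $e^{O(J)}s^\alpha$ on a fixed disc about the base point. Their difference is $q^p$ times a fixed holomorphic function that is not identically zero. So $|q|^p\le e^{O(J)}s^\alpha$ on a smaller fixed disc.

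A polynomial of degree below $D$ with unit coefficient norm has supremum at least $e^{-O(D)}$ on any fixed disc. This follows from Cauchy's estimates for its Taylor coefficients at the center. Therefore $s\ge e^{-O(J)}$.

Step 3) After extension by zero, $\|H-H_N\|=O(2^{-N})$. For large enough $\nu$ and $N=\nu J$, this is at most $s/2$ for every $J\ge1$. ∎

**Lemma 15.** *Let $\Omega=\{b\in\mathbb C:\operatorname{dist}(b,[0,b_0])<r_1\}$. There is $c_\Omega$ such that every holomorphic $\phi$ on $\Omega$, with $|\phi|\le1$ and $\phi(0)\ne0$, satisfies*

$$
\int_0^{b_0}\log\frac1{|\phi(b)|}\,db\le c_\Omega\log\frac1{|\phi(0)|}.
$$

*Proof.* Map $\Omega$ conformally onto the unit disc, fixing $0$ with positive derivative. By symmetry, the interval is mapped onto $[0,t]$ for some $t<1$, and the derivative is bounded below on it. In the disc, Blaschke factorization gives

$$
\log\frac1{|\phi(x)|}=h(x)+\sum_j\log\left|\frac{1-\bar a_jx}{x-a_j}\right|,
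$$

where $h\ge0$ is harmonic and the $a_j$ are the zeros of $\phi$. It suffices to bound the integral of each term by a fixed multiple of its value at $0$.

For $h$, and for the terms with $|a_j|\ge(1+t)/2$, this follows from Harnack's inequality. Every other term has a uniformly bounded integral, and its value at $0$ is at least $\log(2/(1+t))$. ∎
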